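# A Short Proof of the Robust Base-Stock Formula Above a Sharp Cost Threshold

Claude

*Autonomous unpublished manuscript*

Li, Liang, Fu, and Teo (2023) give a closed-form robust base-stock level for a backorder system with lead time $l\ge1$ and iid demands of known mean and variance. We give a short proof that their solution is an equilibrium against all such demand distributions, provided the newsvendor ratio is at least $(1-\frac1{2(l+1)})^{l+1}$. This condition holds for every lead time once the backorder cost is at least $1.55$ times the holding cost.

The condition is missing from the original statement and cannot be removed. Below the threshold, the formula fails in the two-point model, and it fails for nonnegative demands whose coefficient of variation is small enough. We give the correct solution in those cases.

Key words: Inventory management, robust optimization, zero-sum game, sums of iid random variables

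## 1. Introduction

A firm facing a positive lead time must hold stock against the demand of several periods. If it knows only the mean and variance of each period's demand, it needs the worst case of a cost that is nonlinear in the unknown distribution. Li, Liang, Fu, and Teo (2023), hereafter LLFT, treat this as a game against Nature. Their main theorem is a closed-form equilibrium for the backorder model. It is stated first for two-point distributions (their Proposition 1) and then for all nonnegative distributions (their Proposition 3).

Their proofs solve first-order conditions in the region where stock is left over only if every demand takes its lowest value. Deviations by Nature outside that region are not excluded, and some of them are profitable. In fact, the theorem fails for a parameter set in LLFT's own numerical study, so it cannot be proved exactly as printed. We prove it for every lead time and cost ratio at which it holds for all admissible means and variances.

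### 1.1 Literature Review

Scarf (1958) solved the single-period problem, and Gallego and Moon (1993) shortened his proof using the Cauchy–Schwarz inequality. The article *Dual Sourcing Made Easy* also gives closed-form base-stock levels under independent demand and applies them to two suppliers.

The closest work is Li and Prokhorov (2024). They optimize the expected loss of an iid sum over two-point distributions by comparing the pieces of a binomial objective. The constant in our Proposition 3 and the role of the reflected two-point distribution both appear there. They also present an extension to all distributions based on Korkine's identity. We therefore do not claim the statement of Proposition 3 as new.

The proof of our Lemma 1 shows that Proposition 3 amounts to bounding the variance of the degrees in a weighted hypergraph. The largest sum of squared degrees was determined for graphs by Ahlswede and Katona (1978), and for uniform hypergraphs in the recent preprint arXiv:2612.24469. Those results should provide a combinatorial route to the same bound. We have not checked the proofs in that preprint or in the dual-sourcing article, nor the extension by Li and Prokhorov, and we use none of them.

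Our main tool is adapted from Barthe's (1998) proof of the Brascamp–Lieb inequalities, which builds a change of variables from monotone maps and bounds its Jacobian by a geometric mean. The variation of weights in Lemma 1 is in the spirit of Motzkin and Straus (1965). The pivotal weight in Lemma 3 is of the kind found in Russo's (1981) formula.

### 1.2 Our Contributions

- We reduce the equilibrium above the threshold, in a few lines, to one inequality that contains no cost parameters.
- We prove that inequality for all distributions at once. The proof needs no binomial sums, no elimination of support points, and no induction on the lead time. Beyond calculus and the Cauchy–Schwarz and Jensen inequalities, it uses only Binet's formula for the gamma function.
- We show that the threshold is sharp.

## 2. The Backorder Model

### 2.1 The Game

Let $N=l+1\ge2$. The demands $\theta_1,\dots,\theta_N$ are iid with distribution $F$, mean $\mu>0$, and variance $\sigma^2>0$. Write $\xi=\sum_i\theta_i$ and $\rho=\sigma/\mu$. With backorder cost $b>0$ and holding cost $h>0$, the base-stock level $s$ costs

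$$M(s|F)=E\left[b(\xi-s)^++h(s-\xi)^+\right]=b(N\mu-s)+(b+h)E(s-\xi)^+.\tag{2.1}$$

Let $\bar\Omega$ be the set of all distributions on $\mathbb R$ with these two moments. In LLFT's full model, Nature chooses from the nonnegative distributions $\Omega\subset\bar\Omega$. In their relaxed model, Nature chooses from the two-point distributions $\Omega_0=\{F_\beta:0<\beta<1\}$. Here $F_\beta$ puts masses $\beta$ and $1-\beta$ on

$$L_\beta=\mu-\sigma\sqrt{\frac{1-\beta}{\beta}}\qquad\text{and}\qquad H_\beta=\mu+\sigma\sqrt{\frac{\beta}{1-\beta}}.$$

We keep their standing assumption $b\ge\rho^2h$, and we define

$$\alpha=\frac b{b+h},\qquad \beta_0=1-\frac1{2N},\qquad \alpha_0=\beta_0^N,$$

$$s_\beta=NL_\beta+\frac{H_\beta-L_\beta}2,\qquad v(u)=Nu\sqrt{u^{-1/N}-1}.$$

Note that $\frac12<\alpha_0<e^{-1/2}$.

### 2.2 The Equilibrium

**Proposition 1** *Suppose that $\alpha\ge\alpha_0$. Let $\beta=\alpha^{1/N}$, $F^*=F_\beta$, and*

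$$s^*=s_\beta=N\mu+\sigma\left(\frac{2\beta-1}{2\sqrt{\beta(1-\beta)}}-l\sqrt{\frac{1-\beta}\beta}\right),\qquad Z^*=b\sigma N\sqrt{\frac{1-\beta}\beta}.$$

*Then $F^*\in\Omega\cap\Omega_0$, $s^*>0$, and*

$$M(s^*|F)\le Z^*\le M(s|F^*)\qquad\text{for all }F\in\bar\Omega\text{ and }s\in\mathbb R.\tag{2.2}$$

*Thus $(s^*,F^*)$ is an equilibrium with value $Z^*$ in both the relaxed and the full model. In both models, $s^*$ is the only minimax level. In the relaxed model, the equilibrium is unique.*

These are LLFT's formulas (2.5)–(2.7). For $l=1$, the hypothesis reads $b/h\ge9/7$. For every $l$, it is implied by $b/h\ge1/(\sqrt e-1)\approx1.5415$.

### 2.3 Low Newsvendor Ratios

The value claimed by LLFT can be written as $Z^*=(b+h)\sigma v(\alpha)$. Below the threshold, it understates the firm's worst-case cost in the following cases.

**Proposition 2** *Suppose that $\alpha<\alpha_0$, and let $\hat\beta=\max\{\alpha_0,1-\alpha\}^{1/N}$. If Nature chooses from $\Omega_0$ or from $\bar\Omega$, then*

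$$\min_{s\in\mathbb R}\sup_F M(s|F)=(b+h)\sigma v(\hat\beta^N)>(b+h)\sigma v(\alpha),$$

*and the minimum is attained at $s=2N\mu-s_{\hat\beta}$. If $\rho^2\le(1-\hat\beta)/\hat\beta$, the same holds with $F\in\Omega$ and $s\ge0$.*

For example, take $l=1$, $b=h=1$, $\mu=5$, and $\sigma^2=5$, as in Table 3 of LLFT. The minimax cost in both models is $3\sqrt3\,\sigma/4\approx1.299\sigma$. Their formula gives $2\sigma\sqrt{\sqrt2-1}\approx1.287\sigma$.

**Remark 1** *We do not treat LLFT's separate lost-sales result (their Proposition 2), which also needs a stronger hypothesis. For $l=1$, profit margin and holding cost equal to $1$, $\mu=4$, and $\sigma=2$, it asserts that level $7$ guarantees profit $2$. Let demand be $0$ or $5$ with probabilities $1/5$ and $4/5$. Sales $W_t=\min(\theta_t,7-W_{t-1})$ then equal $0,2,5$ with stationary probabilities $9/45,16/45,20/45$. The average profit is $EW_t-(7-2EW_t)=9/5<2$.*

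## 3. A Sharp Bound on the Expected Shortage

Both propositions follow from one inequality. We call a random variable *standardized* if it has mean $0$ and variance $1$.

**Proposition 3** *If $S=X_1+\dots+X_N$ is a sum of $N\ge2$ iid copies of a standardized variable $X$, then*

$$ES^+\le v(\alpha_0)=N\beta_0^{N-1/2}(1-\beta_0)^{1/2}.$$

We prove this by studying a maximizer. Put $T=X_2+\dots+X_N$, $B=\{S>0\}$, and $r=\sqrt{2N-1}$.

**Lemma 1** *Fix $n\ge2$. Among standardized variables with at most $n$ values, $ES^+$ attains a maximum $Nc>0$. Every maximizer satisfies $|X|\le r$ and*

$$\Pr(B\,|\,X_1)=\Pr(B)+cX_1,\qquad E[T\mathbf 1_B\,|\,X_1]=\frac c2\,(r^2-X_1^2).\tag{3.1}$$

In the next three lemmas, $X$ is such a maximizer. Define

$$w(x)=1+x^2,\qquad k(x)=\frac12+\frac N{w(x)},\qquad G(k)=\ln\Gamma(k)-\left(k-\frac12\right)\ln\frac{k-1/2}{N}.$$

Inside expectations, $w$ and $k$ stand for $w(X)$ and $k(X)$. We have

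$$w(k-1)=\frac{r^2-X^2}2\ge0,\qquad Ew=2,\qquad E[wk]=N+1.\tag{3.2}$$

**Lemma 2** $E[w/k]\le1+1/N$.

**Lemma 3** $c\le(N-1)!\,e^{-E[wG(k)]}$.

**Lemma 4** $E[wG(k)]\ge G(1)+G(N)$, *and equality requires $k(X)\in\{1,N\}$.*

Lemma 3 is the main step. It reweights the distribution of $X$ over a two-parameter family and uses the fact that the probability of $B$ stays between $0$ and $1$. This turns the local conditions (3.1) into a bound on the value. Lemmas 2 and 4 then evaluate that bound.

## 4. Conclusion

LLFT's backorder equilibrium holds against all iid demands with the given moments when $\alpha\ge\alpha_0$. This condition is necessary in their relaxed model. In their full model, it is necessary if the formula is to hold for all admissible $\mu$ and $\sigma$. We do not determine the value of the full model when both $\alpha<\alpha_0$ and $\rho^2>(1-\hat\beta)/\hat\beta$.

## Appendix: Technical Proofs

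### Proof of Proposition 1

Since $\beta>\alpha$, we have $(1-\beta)/\beta<h/b\le\rho^{-2}$. Hence $L_\beta>0$ and $s^*>0$.

*Lower bound.* For any $\gamma\in(0,1)$, the event $\xi=NL_\gamma$ has probability $\gamma^N$ under $F_\gamma$. By (2.1),

$$\begin{aligned}M(s|F_\gamma)&\ge b(N\mu-s)+(b+h)\gamma^N(s-NL_\gamma)\\&=(b+h)\left[(\gamma^N-\alpha)(s-N\mu)+\sigma v(\gamma^N)\right].\end{aligned}\tag{A-1}$$

At $\gamma=\beta$, the right side equals $Z^*$ for every $s$.

*Upper bound.* Let $F\in\bar\Omega$ and $Y_i=(\theta_i-L_\beta)/(H_\beta-L_\beta)$, so that $EY_i=EY_i^2=1-\beta$. Independently for each $i$, set $Y_i'=Y_i$ with probability $q=\beta_0/\beta\le1$, and set $Y_i'=1$ otherwise. Then $EY_i'=E(Y_i')^2=1/(2N)$. Thus $Y_i'$ has variance $\beta_0(1-\beta_0)$, and $\sum_iY_i'$ has mean $1/2$. Proposition 3 gives

$$q^NE\Big(\frac12-\sum_iY_i\Big)^+\le E\Big(\frac12-\sum_iY_i'\Big)^+\le\sqrt{\beta_0(1-\beta_0)}\;v(\alpha_0)=\frac{\beta_0^N}2.\tag{A-2}$$

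Multiplying by $(H_\beta-L_\beta)/q^N$ yields $E(s^*-\xi)^+\le\beta^N(s^*-NL_\beta)$. By (2.1), $M(s^*|F)\le Z^*$. This proves (2.2).

*Uniqueness.* If $s$ is minimax, the right side of (A-1) has a local maximum at $\gamma=\beta$. Its derivative there is $(b+h)N\beta^{N-1}(s-s^*)$, so $s=s^*$.

Now let $(s^*,F)$ be an equilibrium with $F\in\Omega_0$. Then (A-2) is tight, so the standardized version $X$ of $Y_1'$ is a maximizer with at most three values. Lemmas 3 and 4 must be tight as well, which gives $|X|\in\{r,1/r\}$. The two moment conditions then give $r^2\Pr(X=\pm r)=\Pr(X=\mp1/r)$. The support is therefore $\{-1/r,r\}$ or $\{1/r,-r\}$.

The first support means $Y_1'\in\{0,1\}$, that is, $F=F^*$. The second excludes $Y_1'=1$, so $q=1$ and $s^*=N\mu$. In that case $\Pr(\xi\le s^*)=1-\alpha<\alpha$, so $s^*$ is not a best response to $F$. Q.E.D.

### Proof of Proposition 2

Reflecting each demand about $\mu$ and the level $s$ about $N\mu$ interchanges $b$ and $h$.

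Suppose first that $1-\alpha>\alpha_0$. The proof of (2.2) did not use $b\ge\rho^2h$, so the reflected form of (2.2) gives the stated value and level. With $t=1/u$,

$$\frac{v(u)^2}{N^2u(1-u)}=\frac{t^{1/N}-1}{t-1}.$$

This is strictly increasing in $u$, because $t^{1/N}$ is strictly concave. Since $\alpha<1/2$, we get $v(1-\alpha)>v(\alpha)$.

Suppose next that $1-\alpha\le\alpha_0$. Then $\hat\beta=\beta_0$ and $s_{\hat\beta}=N\mu$. Proposition 3 bounds the cost at $N\mu$ by $(b+h)\sigma v(\alpha_0)$. By (A-1), $F_{\beta_0}$ forces at least this cost when $s\ge N\mu$, and its reflection does so when $s\le N\mu$. Moreover, $v(\alpha_0)>v(\alpha)$, because $\gamma^{2N-1}(1-\gamma)$ is maximized only at $\gamma=\beta_0$.

Finally, the condition on $\rho$ says that $2\mu-H_{\hat\beta}\ge0$. It makes Nature's distributions above nonnegative, and it gives $2N\mu-s_{\hat\beta}\ge N(2\mu-H_{\hat\beta})\ge0$. Q.E.D.

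### Proof of Proposition 3

Lemmas 3 and 4 give

$$c\le(N-1)!\,e^{-G(1)-G(N)}=(1-\beta_0)^{1/2}\beta_0^{N-1/2}.$$

By Lemma 1, this proves the bound for finitely valued variables. Every standardized $X$ is an $L^2$ limit of standardized finitely valued variables $X'$. Replacing $X$ by $X'$ changes $ES^+$ by at most $NE|X-X'|$, so the bound passes to the limit. Q.E.D.

### Proof of Lemma 1

Consider iid labels $I_1,\dots,I_N$ in $\{1,\dots,n\}$ and a permutation-invariant event $A$ determined by them. Let $c>0$ be the largest standard deviation of $\Pr(A|I_1)$ over all such events and all label distributions. It is attained, because there are finitely many events and the variance is a polynomial in the label probabilities. Whenever $X_i=x(I_i)$ for some function $x$, the Cauchy–Schwarz inequality gives

$$\operatorname{Cov}(X_1,\mathbf 1_A)=\operatorname{Cov}\big(X_1,\Pr(A|I_1)\big)\le c\sqrt{\operatorname{Var}X_1}.\tag{A-3}$$

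For standardized $X$ with at most $n$ values, it follows that $ES^+=N\operatorname{Cov}(X_1,\mathbf 1_B)\le Nc$. Conversely, take an event and a label distribution attaining $c$, and let $X_i=(\Pr(A|I_i)-\Pr(A))/c$. Then $ES^+\ge E[S\mathbf 1_A]=Nc$. So the maximum is $Nc$.

Every maximizer makes (A-3) an equality for $A=B$. The equality case of Cauchy–Schwarz gives the first identity in (3.1).

Next, multiply the probabilities of the values $x$ of $X$ by $1+\varepsilon\phi(x)$, where $E\phi(X)=0$. Inequality (A-3) with $A=B$ holds for small $\varepsilon$ of either sign and is tight at $\varepsilon=0$. The derivatives of its two sides therefore agree. By exchangeability, this reads

$$E[\phi(X_1)S\mathbf 1_B]-\Pr(B)E[\phi(X)X]=\frac c2E[\phi(X)X^2].$$

Since $\phi$ is an arbitrary centered function, $E[S\mathbf 1_B|X_1]-\Pr(B)X_1-cX_1^2/2$ is constant. Its mean is $Nc-c/2=cr^2/2$. Writing $S=X_1+T$ and using the first identity gives the second.

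Finally, $ET=0$ implies $E[T\mathbf 1_{\{T>-x\}}]\ge0$ for every $x$. Hence $|X|\le r$. Q.E.D.

### Proof of Lemma 2

Let $a=1/r$ and

$$p(t)=(t-a)(r-t)(2t+r+a)=t(r^2+a^2-2t^2)+(r+a)(t^2-1).$$

We first show that $Ep(|X|)\ge0$. This is clear if $|X|\ge a$ always. Otherwise, (3.1) at a value with $|x|<a$ gives $ET^+\ge c(r^2-a^2)/2$. Since $E[X_1\mathbf 1_B|X_2,\dots,X_N]\ge0$, the triangle inequality and exchangeability give

$$E[X_1|T|\mathbf 1_B]\le\sum_{j\ge2}E[X_1|X_j|\mathbf 1_B]=E[|X_1|T\mathbf 1_B].$$

Now take expectations in the pointwise identity $2X_1^+T^+=(|X_1|T+X_1|T|)\mathbf 1_B$. We obtain

$$\frac c2(r^2-a^2)E|X|\le E|X|\,ET^+\le2E[|X_1|T\mathbf 1_B]=cE[|X|(r^2-X^2)].$$

Because $EX^2=1$, this is $Ep(|X|)\ge0$.

Next, for $t\ge-a$, let

$$R(t)=\frac{(t+a)(t+r)}{(2t+r+a)(t^2+r^2+2)}.$$

Then

$$R(-a)=0<R(a)=\frac{2a}{(r+a)(r+3a)}<\frac1{3r+a}=R(r),$$

where the last inequality is equivalent to $(r-a)^2>0$. Over the positive denominator of $R(t)$, the numerator of $R(t)-R(a)$ is $t-a$ times a concave quadratic. That quadratic is positive at $-a$ and at $r$, and hence between them. It follows that $p(t)R(t)\ge R(a)p(t)$ on $[0,r]$. By (3.2) and $N-k=(r^2X^2-1)/(2w)$,

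$$N+1-NE\Big[\frac wk\Big]=E\Big[\frac{w(k-1)(N-k)}k\Big]=\frac{r^2}2E\big[p(|X|)R(|X|)\big]\ge0.$$

Q.E.D.

### Proof of Lemma 3

Let $X_0$ be one more independent copy of $X$, and define

$$W=\frac{X_1-X_0}{2c}\left(\mathbf 1_{\{X_1+T>0\}}-\mathbf 1_{\{X_0+T>0\}}\right)\ge0.$$

The first identity in (3.1) gives $E[W|X_0,X_1]=(X_1-X_0)^2/2$, so $EW=1$. For $j\ge2$, we have $E[W|X_j]=E[X_1\mathbf 1_B|X_j]/c$. Exchangeability and the second identity now yield

$$E[W|X_j]=\begin{cases}w(X_j)/2,&j=0,1,\\[2pt] w(X_j)\big(k(X_j)-1\big)/(N-1),&j\ge2.\end{cases}\tag{A-4}$$

For each value $x$ of $X$, let $\tau_x:\mathbb R\to(0,\infty)$ be the smooth increasing bijection that carries the centered normal law of variance $w(x)$ to the gamma law of shape $k(x)$ and scale $w(x)$. Thus

$$\tau_x'(t)\,\frac{\tau_x(t)^{k-1}e^{-\tau_x(t)/w}}{\Gamma(k)w^k}=\frac{e^{-t^2/(2w)}}{\sqrt{2\pi w}}.$$

Taking logarithms, multiplying by $w$, and using $(k-\frac12)/N=1/w$, we get

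$$w\ln\tau_x'(t)+w(k-1)\ln\tau_x(t)-\tau_x(t)=wG(k)-\frac w2\ln(2\pi)-\frac{t^2}2.\tag{A-5}$$

For $y\in\mathbb R^2$, put $f(x)=\tau_x(y_1+y_2x)$ and $g(x)=\tau_x'(y_1+y_2x)$. Define

$$U(y)=Ef(X),\qquad V(y)=E\Big[\mathbf 1_B\prod_{j=1}^Nf(X_j)\Big],$$

so that $0\le V\le U^N$. Differentiating and then symmetrizing in $X_0$ and $X_1$, we find that the Jacobian of $(U,V)$ is

$$\begin{aligned}J&=NE\Big[(X_1-X_0)\mathbf 1_B\,g(X_0)g(X_1)\prod_{j\ge2}f(X_j)\Big]\\&=Nc\,E\Big[W g(X_0)g(X_1)\prod_{j\ge2}f(X_j)\Big]>0.\end{aligned}$$

The map $(U,V)$ is injective. Indeed, $\partial_1U>0$, and $U$ runs from $0$ to $\infty$ as $y_1$ runs over $\mathbb R$. Each level set of $U$ is thus a smooth graph over the whole $y_2$-axis, along which $dV/dy_2=J/\partial_1U>0$. A change of variables gives

$$\int_{\mathbb R^2}e^{-U}J\,dy\le\int_0^\infty e^{-u}u^N\,du=N!.$$

On the other hand, apply Jensen's inequality under the probability density $W$, and then use (A-4) and (A-5):

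$$e^{-U}J\ge Nc\,\exp E\big[w\ln g(X)+w(k-1)\ln f(X)-f(X)\big]=Nc\,e^{E[wG(k)]}\,\frac{e^{-|y|^2/2}}{2\pi}.$$

The last step uses $Ew=2$ and $E(y_1+y_2X)^2=|y|^2$. Integrating over $y$ gives $Nc\,e^{E[wG(k)]}\le N!$. Q.E.D.

### Proof of Lemma 4

Binet's second formula (Whittaker and Watson 1927, §12.32), in differentiated form, states that for $k>0$,

$$(\ln\Gamma)''(k)=\frac1k+\frac1{2k^2}+\int_0^\infty\frac{4kt\,dt}{(k^2+t^2)^2(e^{2\pi t}-1)}.$$

Since $G''(k)=(\ln\Gamma)''(k)-1/(k-\frac12)$, we have for $k>\frac12$

$$k^3G''(k)=\int_0^\infty\Big(\frac{k^2}{k^2+t^2}\Big)^2\frac{4t\,dt}{e^{2\pi t}-1}-\frac14-\frac1{8k-4}.$$

The integral increases with $k$ to $1/6$. Hence $G''<0$ and $(kG)'''=k^{-2}(k^3G'')'>0$.

Interpolate $kG(k)$ by a quadratic at the nodes $1,N,N$, matching the derivative at $N$. The error is $(kG)'''(\zeta)(k-1)(k-N)^2/6$ for an intermediate point $\zeta$. Dividing by $k$, we obtain constants $d_0,d_1,d_2$ such that

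$$G(k)\ge d_0+d_1k+d_2/k\qquad(k\ge1),$$

with equality exactly at $1$ and $N$, and with tangency at $N$. By Rolle's theorem, the second derivatives of the two sides agree at some point of $(1,N)$. Since $G''<0$, this gives $d_2<0$.

Multiply by $w$ and take expectations. By (3.2) and Lemma 2,

$$E[wG(k)]\ge2d_0+(N+1)d_1+\Big(1+\frac1N\Big)d_2=G(1)+G(N),$$

and equality requires $k(X)\in\{1,N\}$. Q.E.D.
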